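# The Optimal Cost of Planar Convection-Cooling with Smooth Balanced Sources: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convection-cooling problem of He, Hu and Mu, a steady, divergence-free, no-slip velocity is chosen to minimize the variance of the temperature plus $\gamma$ times the enstrophy. We determine the order of the global minimum as $\gamma\to0$ for every smooth nonzero source of zero mean in a simply connected, piecewise smooth planar domain with cold or insulated walls. The order is $\sqrt\gamma$ if the source vanishes on the boundary, and $\sqrt\gamma\,\log\log(1/\gamma)$ otherwise. In the second case the optimal flows develop an unboundedly growing number of counter-flowing streams. For the same sources and domains, the pure advection equation has a solution with a no-slip velocity of finite enstrophy and a square-integrable temperature if and only if the source vanishes on the boundary.

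*Keywords:* convection-cooling, bilinear control, scaling law, no-slip boundary, pure advection

## 1. Introduction

A fluid that is heated in one place and cooled in another can be kept near a uniform temperature by forced convection. The flow must carry heat from the sources to the sinks, and viscosity makes this costly. Solid walls add a difficulty, since the fluid next to them hardly moves and therefore stays in the heated region for a long time.

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. We assume that its boundary $\Gamma$ consists of finitely many $C^\infty$ arcs meeting at angles in $(0,2\pi)\setminus\{\pi\}$. The disc and the square are examples. The temperature solves
$$-\kappa\Delta T+\mathbf v\cdot\nabla T=f\quad\text{in }\Omega,\tag{1.1}$$
with a fixed $\kappa>0$ and one of the two boundary conditions
$$T|_\Gamma=0\qquad\text{or}\qquad\partial_nT|_\Gamma=0.\tag{1.2}$$
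Throughout, the source is smooth and balanced:
$$f\in C^\infty(\overline\Omega),\qquad f\not\equiv0,\qquad\int_\Omega f=0.\tag{1.3}$$

Write $DT=T-\langle T\rangle$, where $\langle T\rangle$ is the spatial average, and let $\|\cdot\|$ denote the $L^2$ norm. The objective is to minimize
$$J(\mathbf v)=\frac12\|DT\|^2+\frac\gamma2\|\nabla\mathbf v\|^2\quad\text{over}\quad U_{\rm ad}=\{\mathbf v\in H^1_0(\Omega)^2:\nabla\cdot\mathbf v=0\}.\tag{P}$$
We denote the infimum by $J^*(\gamma)$. We also consider the constrained version
$$V(P)=\inf\{\|DT\|:\mathbf v\in U_{\rm ad},\ \|\nabla\mathbf v\|\le P\}.$$

He, Hu and Mu [5] introduced (P) with the Dirichlet condition. They proved existence, derived the optimality system, and established local optimality for large $\gamma$. In their computations, which include a source-sink pair, convection is useful only for very small $\gamma$, and they measured the rate at which the cost decays there. Their theory does not determine this rate. A further discretization is studied in [14].

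Related scaling laws, mostly for the thermal dissipation or the heat flux, concern heat that must cross the walls (cf. [1, 4, 6, 7, 13]). For balanced sources, the argument of Thiffeault, Doering and Gibbon [12] gives $V(P)\ge c/P$, and bounds of this type are attained by special sources on the torus (cf. [10]). Song, Fantuzzi and Tobasco [11] found the asymptotics of the least thermal dissipation in an insulated domain, assuming that the pure advection equation $\mathbf u\cdot\nabla\theta=f$ is solvable. They note that deciding its solvability is an open problem.

Under the assumptions above, we prove that as $\gamma\to0$,
$$J^*(\gamma)\asymp\begin{cases}\sqrt\gamma\,\log\log(1/\gamma)&\text{if }f|_\Gamma\not\equiv0,\\ \sqrt\gamma&\text{if }f|_\Gamma\equiv0.\end{cases}\tag{1.4}$$
Likewise, $V(P)$ has order $P^{-1}\log\log P$ or $P^{-1}$, respectively. Thus the decay exponent of the cost is always $1/2$, but the classical bound fails to be sharp as soon as $f$ is nonzero at one boundary point. We also settle the solvability question for these sources and for velocities in $U_{\rm ad}$.

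The iterated logarithm comes from a competition near the wall. If $N_k$ streams reach the $k$-th dyadic layer, the heat accumulated in that layer costs $1/N_k$, while maintaining the streams costs $N_k/k^2$. The best choice is $N_k\asymp k$, and there are about $\log(1/\gamma)$ layers.

Section 2 collects preliminaries. Section 3 proves the lower bound for all admissible flows, and Section 4 constructs flows that attain it. Section 5 treats sources that vanish on $\Gamma$. The main theorem and its consequences are stated in Section 6, and Section 7 lists some remaining questions.

The constants $c,C>0$ may depend on $\Omega$, $f$ and $\kappa$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. Preliminaries

In coordinates $(x,z)$, put $\nabla^\perp\psi=(\psi_z,-\psi_x)$ and $\{\psi,\theta\}=\nabla^\perp\psi\cdot\nabla\theta$. Then $U_{\rm ad}=\nabla^\perp H^2_0(\Omega)$. Given $\psi\in H_0^2(\Omega)$ and $\varepsilon>0$, let $\theta_\varepsilon$ solve
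$$\{\psi,\theta_\varepsilon\}-\varepsilon\Delta\theta_\varepsilon=f\tag{2.1}$$
with the boundary condition (1.2). This corresponds to
$$\mathbf v=\kappa\varepsilon^{-1}\nabla^\perp\psi,\qquad T=\varepsilon\kappa^{-1}\theta_\varepsilon.\tag{2.2}$$
In an orientation-preserving chart $\Phi$, equation (2.1) becomes
$$\{\psi,\theta_\varepsilon\}-\varepsilon\nabla\cdot(A\nabla\theta_\varepsilon)=f_\Phi,$$
where
$$f_\Phi=(f\circ\Phi)\det\nabla\Phi,\qquad A=(\det\nabla\Phi)(\nabla\Phi^{\sf T}\nabla\Phi)^{-1}.$$

We shall use global charts of $\Omega$, and of $\Omega$ cut along finitely many smooth arcs that meet each other and $\Gamma$ transversally. A cut domain is the interior of a compact surface with corners. Each corner is smoothly equivalent to a sector of angle $\varphi_0\le2\pi$, which we straighten by $(r,\varphi)\mapsto(r,\pi\varphi/\varphi_0)$. The result is a smooth compact surface $M$ with boundary, which in our applications is a disc or a cylinder. We obtain a diffeomorphism $\Phi$ from the interior of $M$ onto the cut domain, continuous on $M$, with
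$$|(\nabla\Phi)^{-1}|\le C,\qquad|\nabla^k\Phi|\le C_k\varrho^{1-k}\quad(k\ge1).\tag{2.3}$$
Here $\varrho$ is the distance to a finite subset of $\partial M$.

**Lemma 2.1.** *Solutions of (1.1)–(1.2) satisfy $\kappa\|\nabla T\|^2\le\|f\|\|DT\|$. Moreover, $V(P)\ge c/P$ for $P\ge1$.*

*Proof.* For the first claim, test with $T$ and use (1.3). For the second, follow [12]. Fix $\phi\in C_c^\infty(\Omega)$ with $\int f\phi=1$. Then
$$1=-\int DT\,(\kappa\Delta\phi+\mathbf v\cdot\nabla\phi)\le C(1+P)\|DT\|.\qquad\square$$

## 3. Lower Bound for the Variance

We begin with a one-dimensional lemma, which will be used twice.

**Lemma 3.1.** *Let $R\subset\mathbb R$ be bounded and measurable, and let $b:R\to[1,\infty)$ be measurable. Suppose that*
$$\int_{R\cap(r_1,r_2)}b\le\mu\,\big(b(r_1)^p+b(r_2)^p\big)\qquad\text{for all }r_1<r_2\text{ in }R.$$
*Then $|R|\le C\mu$ if $p=1/4$, and $|R|\le C\mu(1+\log\sup b)$ if $p=1$.*

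*Proof.* Let $R_i=\{2^i\le b<2^{i+1}\}$. Letting $r_1,r_2\in R_i$ tend to the infimum and supremum of $R_i$ gives $2^i|R_i|\le2\mu2^{(i+1)p}$. Sum over $i$. $\square$

Let $B_r=\{x^2+z^2<r^2,\ z>0\}$, and let $S_r$ be the open semicircle in its boundary.

**Proposition 3.2.** *Let $n$ be a sufficiently large integer. Let $\psi,\theta,\mathbf E$ be smooth in $B_3$, let $\psi$ and $\nabla\psi$ have zero trace on $\{z=0\}$, and assume*
$$\nabla\cdot(\theta\nabla^\perp\psi+\mathbf E)\ge1,\qquad\|\psi\|_{H^2(B_3)}\le1,\qquad\|\mathbf E\|_{L^{3/2}(B_3)}\le2^{-10n}.\tag{3.1}$$
*Then $K:=\|\theta\|_{L^2(B_3)}\ge c\log n$. If $K\le n$, the normal component of $\nabla^\perp\psi$ changes sign at least $cn/K$ times on every $S_r$ with $1<r<2$.*

*Proof.* We may assume $K\le n$. By Sobolev embedding, $\psi$ is bounded in $C^{1/2}$ and in $W^{1,3}$. For integers $\sqrt n\le k\le n$ put $h_k=h_02^{-k}$. By Sard's theorem we can choose $h_0\in(1,2)$ so that all $\pm h_k$ are regular values of $\psi$.

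Fix $h=h_k$. The letter $G$ will denote various even smooth functions with $0\le G\le1$ and $|G'|\le C/h$. Since $\{\psi,G(\psi)\}=0$,
$$\nabla\cdot\big[G(\psi)(\theta\nabla^\perp\psi+\mathbf E)\big]\ge G(\psi)+\mathbf E\cdot\nabla G(\psi),\qquad\int|\mathbf E\cdot\nabla G(\psi)|\le Ch^9.\tag{3.2}$$

A *jet of level $k$* is a component $W$ of $\{|\psi|>h_k\}\cap B_2$ such that, for every $r\in(1,2)$, some point of $W\cap S_r$ has $|\psi|\ge2h_k$. By Hölder continuity, each jet contains an arc of $S_r$ of length $ch^2$ on which $|\psi|\ge3h/2$. In particular, the number $N_k$ of jets of level $k$ is finite.

*Step 1: every point of $B_1$ with $|\psi|\ge4h$ lies in a jet.* Let $U$ be the component of $\{|\psi|>2h\}\cap B_2$ that contains the point. If $U$ misses some $S_r$ with $1<r<2$, it is compactly contained in $B_2$. Testing (3.1) with $(|\psi|-2h)1_U$ then gives
$$ch^5\le\int_U(|\psi|-2h)\le Ch^{10},$$
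which is false for large $n$.

*Step 2: the cost of a jet.* Let $W$ be a jet of level $k$, and put $\mu=\|\theta\|_{L^2(W)}\|\psi\|_{H^2(W)}$. We claim that $\mu\ge c/k$.

Take $G$ nondecreasing on $[0,\infty)$, equal to zero on $[0,5h/4]$ and to one on $[3h/2,\infty)$. Put $a(r)=\int_{S_r\cap W}G(\psi)$. Then $ch^2\le a\le C$ on $(1,2)$.

Let primes on $\psi$ denote derivatives along $S_r$. For $l>h$, the function $\psi'$ has a zero on each arc of $\Sigma_l=S_r\cap W\cap\{|\psi|>l\}$. Hence $\|\psi'\|_{L^2(\Sigma_l)}\le|\Sigma_l|\,\|\psi''\|_{L^2(S_r\cap W)}$. Integrating against $G'(l)\,dl$ and using Minkowski's inequality yields
$$\|G(\psi)\psi'\|_{L^2(S_r\cap W)}\le a(r)\|\psi''\|_{L^2(S_r\cap W)}.$$

By Chebyshev's inequality there is a set $R\subset(1,2)$, with $|R|\ge1/2$, on which
$$\|\theta\|_{L^2(S_r\cap W)}\|\psi''\|_{L^2(S_r\cap W)}\le C\mu,\qquad\int_{S_r}|\mathbf E|\le Ch^{10}.$$
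Integrate (3.2) over the part of $W$ between two radii $r_1<r_2$ in $R$. This gives
$$\int_{r_1}^{r_2}a\le C(\mu+h^7)\big(a(r_1)+a(r_2)\big).$$
Lemma 3.1, applied to $b=a/(ch^2)$, gives $1/2\le C(\mu+h^7)k$. The claim follows.

Two jets are disjoint unless the one of smaller level is contained in the other. Let $\mathcal W$ be the family of jets that contain no jet of smaller level. Its members are disjoint, and each jet of level $k$ contains a member of level at most $k$. Writing $k(W)$ for the level of $W$, the claim and the Cauchy–Schwarz inequality give
$$\sum_k\frac{N_k}{k^2}\le\sum_{W\in\mathcal W}\frac2{k(W)}\le CK.\tag{3.3}$$

*Step 3: most vertical lines meet a jet.* Take $G=1$ on $[-4h,4h]$, supported in $[-8h,8h]$. Take $\zeta\in C_c^\infty(B_1)$ equal to one on $[-\frac12,\frac12]\times[\frac14,\frac12]$. With $H(l)=\int_0^lG^2$,
$$\int\zeta^2G(\psi)^2|\nabla\psi|^2=-\int H(\psi)\nabla\cdot(\zeta^2\nabla\psi)\le Ch.$$
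Testing (3.2) with $\zeta^2$ therefore gives $\int\zeta^2G(\psi)\le CK\sqrt h+Ch^9$. This is small, since $K\le n$ and $h\le2^{1-\sqrt n}$. By Step 1, the segment $\{x\}\times(0,\frac12]$ meets a jet of level $k$ for all $x$ in a subset of $(-\frac12,\frac12)$ of measure at least $3/4$.

*Step 4: the cost of a wall layer.* For such $x$, let $I_x$ be the longest open vertical segment that starts at $(x,0)$ and meets no jet of level $k$. Its top lies on the boundary of a jet, so $|\psi|=h$ there. By Step 1, $|\psi|\le4h$ on $I_x$.

Extend $\psi$ by zero to $z<0$. Let $\mathcal M$ be the Hardy–Littlewood maximal function, in the variable $z$, of $\psi_{zz}1_{\{z<1/2\}}$. For almost every $x$, Taylor's formula on $[z-l,z]$ gives $|\psi_z|\le8h/l+Cl\mathcal M$ on $I_x$, for every $l>0$. Thus (cf. [8])
$$\psi_z^2\le Ch\mathcal M\quad\text{on }I_x.\tag{3.4}$$

The sets $Y_k=\{h_k/2<|\psi|<h_k,\ |x|<\frac12,\ 0<z<\frac12\}$ are disjoint. Put $K_k=\|\theta\|_{L^2(Y_k)}$ and $M_k=\|\mathcal M\|_{L^2(Y_k)}$. The maximal theorem gives $\sum K_kM_k\le CK$. There is a set $R$ of values of $x$, with $|R|\ge1/2$, on which
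$$\int_{I_x\cap Y_k}\theta^2\le CK_k^2,\qquad\int_{I_x\cap Y_k}\mathcal M^2\le CM_k^2,\qquad\int_{I_x}|\mathbf E|\le Ch^{10}.$$

Now take $G$ supported in $\{h/2<|l|<h\}$ with $\int_0^hG\ge h/4$, and put $a(x)=\int_{I_x}G(\psi)$. For $x\in R$, (3.4) and Hölder's inequality give
$$\frac h4\le\int_{I_x}G(\psi)|\psi_z|\le C(hM_k)^{1/2}a^{3/4},\qquad\|G(\psi)\psi_z\|_{L^2(I_x)}\le C(hM_k)^{1/2}a^{1/4}.$$
The first estimate shows that $a\ge a_*:=c(h/M_k)^{2/3}\ge ch^{2/3}$. The second then shows that
$$\Big|\int_{I_x}\theta\,G(\psi)\psi_z\Big|\le CK_kM_k\,a_*^{3/4}a^{1/4}.$$

Suppose that $x_1<x_2$ belong to $R$ and that their segments end on the same jet $W$. Since $\pm h$ are regular values, the two tops can be joined by a simple piecewise smooth path through $W$. On this path $G(\psi)=0$. The path, the two segments and the wall bound a Jordan domain in $B_2$. This domain contains every $I_x$ with $x\in R\cap(x_1,x_2)$, because such a segment starts inside it and cannot meet its boundary. Integrating (3.2) over the domain gives, for $b=a/a_*$,
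$$\int_{R\cap(x_1,x_2)}b\le C(K_kM_k+h^8)\big(b(x_1)^{1/4}+b(x_2)^{1/4}\big).$$
By Lemma 3.1, the part of $R$ belonging to one jet has measure at most $C(K_kM_k+h^8)$. Hence $1/N_k\le C(K_kM_k+h_k^8)$, and
$$\sum_k\frac1{N_k}\le C(K+1).\tag{3.5}$$

*Step 5: conclusion.* By (3.3) and (3.5),
$$c\log n\le\sum_{\sqrt n\le k\le n}\frac1k\le\Big(\sum_k\frac1{N_k}\Big)^{1/2}\Big(\sum_k\frac{N_k}{k^2}\Big)^{1/2}\le C(K+1).$$
This proves the first assertion. By (3.5), some $N_k$ is at least $cn/K$. Each jet of that level contains an arc of $S_r$ on which $\psi'$ changes sign, which proves the second. $\square$

**Theorem 3.3.** *If $f|_\Gamma\not\equiv0$, then $V(P)\ge cP^{-1}\log\log P$ for large $P$.*

*Proof.* Choose a smooth boundary point at which $f\ne0$. Flatten the boundary there by a chart $\Phi$, smooth on $\overline{B_4}$, with $|f_\Phi|\ge c$. By density and the continuity of $\mathbf v\mapsto DT$, we may take $\mathbf v$ smooth. We may also assume $\|DT\|\le P^{-1/2}$. Lemma 2.1 then gives $\|\nabla T\|\le CP^{-1/4}$.

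Let $\psi$, $\theta$ and $\mathbf E$ be suitable fixed multiples of the stream function of $\mathbf v/P$, of $P\,DT$, and of $A\nabla T$. They satisfy (3.1) with $n\asymp\log P$. Proposition 3.2 completes the proof. $\square$

## 4. Construction of Nearly Optimal Controls

The construction applies to every $f$ satisfying (1.3). We first write the source as a Jacobian and pull back a fixed model flow. We then correct for diffusion and estimate the remaining error.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $M=\mathbb T\times[0,1]$ and $d=z(1-z)$. Fix a smooth nondecreasing function $\chi$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$.

### 4.1. Balanced Coordinates

The idea of redistributing a density by a diffeomorphism and then integrating it along curves comes from the prescribed Jacobian equation (cf. [2, 3]).

**Lemma 4.1.** *There is a chart $\Phi$ on $M$ of a cut copy of $\Omega$ with the following properties.*

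1. *The set $\Phi(\{z=0\})$ contains $\Gamma$ and is disjoint from $\Phi(\{z=1\})$.*
2. *$|(\nabla\Phi)^{-1}|\le C$ and $|\nabla^k\Phi|\le C_kd^{1-k}$ for $k\ge1$.*
3. *$f_\Phi=\partial_xX$, where $X$ is bounded, periodic in $x$, and $|\nabla^kX|\le C_kd^{1/2-k}$ for $k\ge1$.*
4. *On some strip $I_+\times[0,1]$, $f_\Phi$ is a smooth positive function of $x$ alone.*

*Proof.* Choose a smoothly embedded closed rectangle in $\Omega$ with one short side in $\{f>0\}$ and the other in $\{f<0\}$. Cut along both long sides, and along an arc outside the rectangle that joins one of them to $\Gamma$. The cut domain is an annulus.

Take a chart (2.3) in which two arcs crossing the rectangle near its ends are vertical. Near these arcs, reparametrize each vertical segment by its normalized $f_\Phi$-mass, and interpolate with the identity by convex combinations. We obtain disjoint intervals $I_\pm$ over which $\pm f_\Phi>0$ depends only on $x$. Shorten one of them so that their total masses cancel.

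We shall use the following operation. Let $\beta\in C_c^\infty(I_\pm)$ satisfy $\int\beta f_\Phi\,dx=1$. Let $m(0)=m(1)=0$, with $m'$ small. Composing $\Phi$ with
$$(x,z)\mapsto(x,z+\beta(x)m(z))\tag{4.1}$$
adds $\beta f_\Phi m'$ to the density. It therefore adds $m'$ to $e(z)=\int_{\mathbb T}f_\Phi\,dx$. Since $\int_0^1e=0$, this operation removes $e$ once $e$ is uniformly small.

To make $e$ small, put $O=\mathbb T\setminus(I_+\cup I_-)$ and $G(y)=\int_0^y\int_Of_\Phi\,dx\,dz$. Then $G\in C^1$ and $G(0)=G(1)=0$. For $0\le\tau\le1$ and large $N$, let
$$H(z,\tau)=\chi(1+\sigma(z)-N\tau),\qquad\sigma(z)=(N+1)\sin^2(\pi z/2).$$
Each $H(\cdot,\tau)$ is nondecreasing from $0$ to $1$, and
$$\int_0^1G'(H)H_z\,d\tau=\frac{\sigma'}N\big[G(\chi(1+\sigma))-G(\chi(1+\sigma-N))\big].\tag{4.2}$$
The bracket vanishes unless $\sigma<1$ or $\sigma>N$, and there $\sigma'=O(\sqrt N)$. So (4.2) is $O(N^{-1/2})$. Replacing $H$ by $(1-\nu)H+\nu z$ with very small $\nu$ preserves this bound and makes each $H(\cdot,\tau)$ a diffeomorphism.

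Let $\tau(x)$ be a sawtooth with range $[0,1]$. As its frequency tends to infinity,
$$\int_Of_\Phi\big(x,H(z,\tau(x))\big)H_z(z,\tau(x))\,dx$$
tends to the left side of (4.2), uniformly in $z$. Modify $H(z,\tau(x))$ by convex combinations, on a set of $x$ of very small measure, so that it is smooth and equals $z$ over $I_\pm$. Substituting this function for $z$ makes $e$ as small as we wish and preserves (2.3).

Finally, apply (4.1) over $I_-$ with $m'=-e$. Before this last step,
$$|\nabla^kf_\Phi|\le C_kd^{1/2-k}\varrho^{-1/2}\quad(k\ge1),\qquad\int_{\mathbb T}\varrho^{-1/2}dx\le C.$$
Thus the $k$-th derivatives of $e$ and of $\int_0^xf_\Phi$ are $O(d^{1/2-k})$. Properties 2 and 3 follow, with $X=\int_0^x(f_\Phi-\beta f_\Phi e)$. $\square$

Since $V$ is homogeneous in $f$, we may assume that $\sup|X|$ is small.

### 4.2. The Model Flow

Let $\delta=e^{-L}$ with $L$ large. Let $\alpha\in(0,1/8]$ be a small constant, which will be fixed independently of $L$. In Sections 4.2 and 4.3, the constants $c,C$ depend on neither $\alpha$ nor $L$. Put
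$$t=d/\delta,\qquad s=\log\frac z{1-z},\qquad\Lambda(\eta)=\min\{|\eta|,(L-|\eta|)_+\}.$$
Note that $dz/ds=d$ and $e^{-|s|}/4\le d\le e^{-|s|}$.

Let $\ell$ be the convolution of $\alpha\,{\rm sgn}(\eta)\Lambda(\eta)$ with a fixed even mollifier supported in $[-1,1]$. Put $\lambda=(\lambda_0^2+\ell^2)^{1/2}$, where $\lambda_0$ is a large absolute constant. Then $|\ell'|,|\lambda'|\le\alpha$, and the higher derivatives are bounded.

For $|y|\le3$, define the phase $\eta(y,z)$ and the model stream function $\Psi(y,z)$ by
$$s=\eta-\ell(\eta)y,\qquad\Psi=B\sin\eta,\qquad B=\lambda^{-1/2}\exp\Big(\tfrac32\big(\lambda y-\sqrt{1+\eta^2}\big)\Big),\tag{4.3}$$
where $\lambda=\lambda(\eta)$. Each strip between consecutive zeros of $\sin\eta$ widens in $y$ at an exponential rate close to $\lambda$. We have $s_\eta\asymp1$ and $|s|=|\eta|-\lambda y+O(1)$, so that
$$B\asymp\lambda^{-1/2}d^{3/2}.\tag{4.4}$$
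Moreover, $1+\Lambda(\eta)\asymp1+\Lambda(s)$. For $|y|\le1$ and $t\ge1$ this gives
$$|\ell|\le C\alpha\min\{\log(1/d),\,1+\log t\},\qquad e^\lambda\le Ct^{C\alpha}.\tag{4.5}$$

**Lemma 4.2.** *There is a smooth function $\Theta$ on $[-1,1]\times(0,1)$ with $\Psi_z\Theta_y-\Psi_y\Theta_z=1$ such that, for $i+k\le4$,*
$$|\partial_y^i\partial_z^k\Psi|\le C\lambda^{i-1/2}d^{3/2-k},\qquad|\partial_y^i\partial_z^k\Theta|\le Ce^{C\lambda}d^{-1/2-k},\tag{4.6}$$
$$|\Theta|\le C\lambda^{-1/2}d^{-1/2}|\sin\eta|^{-1/3}.\tag{4.7}$$

*Proof.* In the variables $(y,\eta)$ we have $\partial_s=s_\eta^{-1}\partial_\eta$, and the derivative in $y$ at fixed $z$ is $\partial_y+\ell s_\eta^{-1}\partial_\eta$. The bounds on $\Psi$ follow from (4.3) and (4.4).

Write $\eta=j\pi+\xi$ with $j\in\mathbb Z$ and $|\xi|\le\pi/2$. In the variables $(y,\xi)$, the equation for $\Theta$ is $\mathbf a\cdot\nabla\Theta=(-1)^j\rho$, where
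$$\mathbf a=\big(\cos\xi+b\sin\xi,\,-\tfrac32\lambda\sin\xi\big),\qquad b=\partial_\eta\log B,\qquad\rho=s_\eta d/B\asymp\lambda^{1/2}d^{-1/2}.$$
Here $|b|\le3$.

Fix a closed convex set $\mathcal U$ with smooth boundary, obtained by attaching to $\{y\ge-2,\ |\xi|\le\pi/2\}$ a symmetric cap contained in $\{y\ge-3\}$. Choose it so that its inner normal $(n_1,n_2)$ has $n_2=0$ only at $\xi=0$. On $\partial\mathcal U\cap\{y\le3\}$,
$$\mathbf a\cdot n=n_1(\cos\xi+b\sin\xi)+\tfrac32\lambda|n_2\sin\xi|\ge c.$$
Indeed, the first term is bounded below by a positive constant for $|\xi|\le1/10$. The second dominates elsewhere if $\lambda_0$ is large.

Follow an orbit of $\mathbf a$ backwards from a point with $|y|\le3/2$. Along it $|\xi|$ is nondecreasing. While $|\xi|\le1/10$, the coordinate $y$ decreases at speed at least $1/2$. The remaining stage lasts at most $C/\lambda$. So the orbit stays in $\{y\le2\}$ and meets $\partial\mathcal U$ within time $10$.

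Define $\Theta$ as $(-1)^j$ times the time integral of $\rho$ over this piece of orbit. The definitions for adjacent $j$ join smoothly, since they solve the same transport equation with zero data on the transversal line $|\xi|=\pi/2$.

The derivatives of $\mathbf a$ are $O(\lambda)$, and $\lambda$ varies by $O(1)$ in $\mathcal U$. By Gronwall's inequality and transversality, the derivatives up to order four of the orbit and of its exit time are at most $Ce^{C\lambda}$. Along the orbit, $\rho$ and its derivatives are at most $Ce^{C\lambda}$ times the initial value of $d^{-1/2}$. This proves (4.6).

Finally, $\Psi$ is constant on orbits. By (4.4), $d^{-1/2}|\sin\xi|^{-1/3}$ is therefore constant on each orbit up to a bounded factor. Using $\xi$ as the variable of integration, we obtain
$$|\Theta|\le C\lambda^{-1/2}d^{-1/2}|\sin\xi|^{-1/3}\int_0^{\pi/2}(\sin\xi')^{-2/3}\,d\xi',$$
which is (4.7). $\square$

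### 4.3. Correction for Diffusion

Put $\varepsilon=\alpha\delta^{5/2}$. We first move the heat out of the layer $\{t\le2\}$.

On $\{z<1/2\}$, let $Y(x)=\int_0^{1/2}(1-\chi(t/2))X\,dz$, so that $|Y|+|Y'|\le C\delta$. Let $Y_\delta$ be its mollification at scale $\delta$. Let $\omega_\delta(z)$ be a bump of scale $\delta$ and integral one, supported in $\{2<t<4\}$. Set
$$X_0=\chi(t/2)X+Y_\delta\omega_\delta,\qquad\mathbf b=\Big((Y-Y_\delta)\omega_\delta,\ \int_0^z\big[(1-\chi(t/2))f_\Phi-Y'\omega_\delta\big]\,dz'\Big).$$
Proceed likewise on $\{z>1/2\}$, integrating from $z=1$. Then $\partial_xX_0=f_\Phi-\nabla\cdot\mathbf b$. The field $\mathbf b$ is $O(\delta)$, is supported in $\{t\le4\}$, and has zero normal component on $\partial M$. Also, $X_0=0$ for $t\le2$, and
$$|X_0|\le\tfrac12,\qquad|\nabla^kX_0|\le C_kd^{-k}\big(d^{1/2}+1_{\{t\le4\}}\big)\quad(k\ge1).\tag{4.8}$$

Next we absorb the diffusive flux of $\theta_0=\Theta(X_0,z)$ into the source. Put
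$$\mathbf r=(r_1,r_2)=\varepsilon\chi(t/2)A\nabla\theta_0,\qquad m(z)=-\int_{\mathbb T}r_2\,dx.$$
By (4.5), (4.6) and (4.8), for $k\le3$ and small $\alpha$,
$$|\nabla^k\mathbf r|+|m^{(k)}|\le C\alpha\,d^{1-k}t^{-5/2+C\alpha}\le C\alpha\,d^{1-k}t^{-2}.$$
Let $\Phi_1$ be the chart obtained from $\Phi$ by applying (4.1) over $I_+$ with this $m$, and let $A_1$ be its diffusion matrix. Define
$$X_1=X_0+\int_0^x(\beta f_\Phi m'+\nabla\cdot\mathbf r)\,dx'.$$
The choice of $m$ makes $X_1$ periodic. It vanishes for $t\le2$, and
$$|\nabla^k(X_1-X_0)|\le C\alpha\,d^{-k}t^{-2}\quad(k\le2),\qquad|A_1-A|\le C\alpha\,t^{-2}.\tag{4.9}$$
In particular, $|X_1|\le1$.

From now on we identify $M$ with the cut domain through $\Phi_1$. The stream function and the approximate temperature are
$$\psi=\chi(t)\Psi(X_1,z),\qquad\theta=\chi(t)\Theta(X_1,z).$$
Both belong to $C_c^\infty(\Omega)$. By Lemma 4.2 and the chain rule,
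$$\{\psi,\theta\}=\partial_xX_1=f_{\Phi_1}+\nabla\cdot(\mathbf r-\mathbf b).\tag{4.10}$$
The cutoff does not affect this identity, because $\psi$ and $\theta$ depend only on $z$ where $t\le2$.

**Lemma 4.3.** *For small $\alpha$, $\|\psi\|_{H^2(\Omega)}^2+\|\theta\|^2\le C\alpha^{-1}\log L$. Moreover, $w=\theta_\varepsilon-\theta$ satisfies*
$$\int_M\{\psi,w\}\phi=-\varepsilon\int_M\mathbf Q\cdot\nabla\phi,\qquad\mathbf Q=A_1\nabla w+\mathbf g,\tag{4.11}$$
*for every test function $\phi$ of (2.1), where*
$$|\mathbf g|\le C\alpha^{-1}\delta^{-3/2}(1+t)^{-3}.\tag{4.12}$$

*Proof.* Regard $\eta=\eta(X_1,z)$ as a function on $M$. By (4.5), (4.8) and (4.9),
$$\lambda|\nabla^kX_1|\le Cd^{-k}\quad(k=1,2),\qquad|\ell|\,|\partial_sX_1|\le C\alpha.\tag{4.13}$$
Therefore
$$\partial_s\eta=\frac{1+\ell\,\partial_sX_1}{1-\ell'X_1}\in[\tfrac12,2].\tag{4.14}$$
By (4.6), (4.13) and $|\nabla^2\Phi_1|\le C/d$, the second derivatives of $\psi$ in $\Omega$ are at most $C(\lambda d)^{-1/2}$. We also have $\lambda\ge c\alpha(1+\Lambda(\eta))$, and $|\eta|\le L+1$ where $t\ge1$. Integrating along vertical segments with the help of (4.7) and (4.14), we obtain
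$$\|\psi\|_{H^2(\Omega)}^2+\|\theta\|^2\le\frac C\alpha\int_{-L-1}^{L+1}\frac{|\sin\eta|^{-2/3}}{1+\Lambda(\eta)}\,d\eta\le\frac C\alpha\log L.$$

Subtracting (4.10) from the equation for $\theta_\varepsilon$ gives (4.11) with $\mathbf g=A_1\nabla\theta-(\mathbf r-\mathbf b)/\varepsilon$. There are no boundary terms, even on the cuts, because $\mathbf r-\mathbf b$ has zero normal component on $\partial M$.

For $t\le4$, each term of $\mathbf g$ is $O(\alpha^{-1}\delta^{-3/2})$. For $t\ge4$, we have $\mathbf g=A_1\nabla\theta-A\nabla\theta_0$. There (4.5), (4.6) and (4.9) give $|\mathbf g|\le Cd^{-3/2}t^{-2+C\alpha}$, which implies (4.12). $\square$

### 4.4. Estimate of the Error

Testing (4.11) with $w$ gives only
$$\|\nabla w\|^2\le C_\alpha\delta^{-2}.\tag{4.15}$$
However, each curve $\{\eta=j\pi\}$ lies in a band of streamlines that go around the cylinder. Temperature is rapidly equalized along closed streamlines (cf. [9]). We show that these bands shield the interior from the error generated near $\partial M$.

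**Lemma 4.4.** *For sufficiently small fixed $\alpha$, the norm $\|Dw\|$ is bounded independently of $L$.*

*Proof.* For $1\le j\le L/\pi$, put
$$d_j=e^{-j\pi},\qquad t_j=d_j/\delta,\qquad\mathcal E_j=\int_{\{|\eta|<j\pi-1\}}|\nabla w|^2.$$
In this proof, $\lesssim$ and $\approx$ allow factors $C_\alpha t_j^{C\alpha}$, where the constant in the exponent is independent of $\alpha$. On $\{||\eta|-j\pi|\le2\pi\}$ we have $d\approx d_j$ and $B\approx d_j^{3/2}$.

We claim that, whenever $t_j$ exceeds a fixed constant,
$$\mathcal E_j\lesssim\delta^{-2}t_j^{-5}+t_j^{-5/4}\mathcal E_{j+1}.\tag{4.16}$$

Near each of the curves $\{\eta=\pm j\pi\}$, (4.13) gives $\partial_s\psi=B(\cos\eta\,\partial_s\eta+O(|\sin\eta|))$. By (4.14), $|\partial_s\psi|\asymp B$ as long as $\eta$ is within a small fixed distance of $\pm j\pi$. We can therefore choose $h\approx d_j^{3/2}$ so that each curve has an annular neighborhood $\mathcal A\subset\{||\eta|-j\pi|<1\}$ with coordinates
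$$(x,p)\in\mathbb T\times(-1,1),\qquad p=\pm\psi/h,\qquad|p_z|\approx|\nabla p|\approx1/d_j.$$
Choose the sign so that $p$ increases towards the middle of the cylinder. Let $\zeta$ equal one between the two annuli, a fixed smooth step $\zeta(p)$ in each annulus, and zero elsewhere. Then $\{\psi,\zeta\}=0$. Testing (4.11) with $\zeta w$ gives
$$\int\zeta\,\mathbf Q\cdot\nabla w=-\int w\,\mathbf Q\cdot\nabla\zeta.\tag{4.17}$$

In one annulus, write $w=\bar w(p)+\tilde w$, where $\bar w$ is the average in $x$ at fixed $p$. Take a primitive of $\bar w(p)\zeta'(p)$ and extend it by constants, with the value zero on the side of $\{z=0\}$. By property 1 of Lemma 4.1, this is an admissible test function. It is constant on streamlines, so (4.11) gives $\int_{\mathcal A}\bar w\,\mathbf Q\cdot\nabla\zeta=0$. Hence the contribution of $\mathcal A$ to the right side of (4.17) is at most
$$\|\mathbf Q\|_{\mathcal A}\,Z,\qquad Z:=\|\tilde w\nabla\zeta\|_{\mathcal A},$$
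where $\|\cdot\|_{\mathcal A}$ is the norm of $L^2(\mathcal A,dx\,dz)$.

To estimate $Z$, test (4.11) with the periodic function
$$\phi=\zeta'(p)^2\int_0^x\tilde w(x',p)\,dx'.$$
In the coordinates $(x,p)$ we have $\{\psi,w\}\,dx\,dz=\pm h\,\partial_x\tilde w\,dx\,dp$. After an integration by parts, the left side of (4.11) has modulus
$$h\iint\zeta'^2\tilde w^2\,dx\,dp\approx hd_jZ^2.$$
Also,
$$\|\nabla\phi\|_{\mathcal A}^2\lesssim d_j^{-1}\iint(\zeta'^2\tilde w^2+w_p^2)\,dx\,dp\lesssim Z^2+\|\nabla w\|_{\mathcal A}^2.$$
Since $\varepsilon/(hd_j)\lesssim t_j^{-5/2}$, we get $Z^2\lesssim t_j^{-5/2}\|\mathbf Q\|_{\mathcal A}(Z+\|\nabla w\|_{\mathcal A})$. Thus
$$Z\lesssim t_j^{-5/4}\big(\|\nabla w\|_{\mathcal A}+\|\mathbf g\|_{\mathcal A}\big).$$
By (4.12), $\int_{\{|\eta|<j\pi+1\}}|\mathbf g|^2\lesssim\delta^{-2}t_j^{-5}$. Inserting these bounds in (4.17) and using the ellipticity of $A_1$ proves (4.16).

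Apply (4.16) twice and then use (4.15). This gives $\mathcal E_j\lesssim\delta^{-2}t_j^{-5/2}$. For bounded $t_j$, the same estimate follows from (4.15) alone. Outside the largest of the sets defining the $\mathcal E_j$ we have $d\le C\delta$. Consequently,
$$\int_Md^2|\nabla w|^2\le C_\alpha+C_\alpha\sum_jt_j^{-1/2+C\alpha}\le C_\alpha$$
if $\alpha$ is small. Hardy's inequality in $z$ and the interior Poincaré inequality give $\inf_{a\in\mathbb R}\|w-a\|\le C\|d\nabla w\|$, which completes the proof. $\square$

**Theorem 4.5.** *For every $f$ satisfying (1.3), $V(P)\le CP^{-1}\log\log P$ for large $P$.*

*Proof.* Fix $\alpha$. For every small $\varepsilon$, Lemmas 4.3 and 4.4 provide a stream function with $\|\nabla^2\psi\|^2+\|D\theta_\varepsilon\|^2\le C\log\log(1/\varepsilon)$. Use (2.2) with $\varepsilon=C'P^{-1}\sqrt{\log\log P}$, where $C'$ is large. $\square$

## 5. Sources Vanishing on the Boundary

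For these sources a single flow pattern suffices.

**Proposition 5.1.** *If $f|_\Gamma\equiv0$, there are $\psi\in H^2_0(\Omega)$ and $\theta\in H^1(\Omega)\cap L^\infty(\Omega)$ with $\{\psi,\theta\}=f$.*

*Proof. Step 1: coordinates.* Take a chart (2.3) on the unit disc, without cuts, that sends the center to a point where $f<0$. Use the polar angle $x$ and $z=1-r$, and let $g(x,z)$ be the resulting density on $M$.

At each corner of $\Omega$, both $f$ and $\nabla f$ vanish. So (2.3) gives $g\in C^{1,1}(M)$. Moreover, $g=0$ at $z=0$, and near $z=1$ it equals $-(1-z)$ times a smooth positive function.

Reparametrize the circles near a small interval $I\Subset(0,1)$ over which $g<0$, so that $g$ depends only on $z$ over $I$. Next substitute $x+Nz$ for $x$. By the Riemann–Lebesgue lemma, the mean-zero function $e(x)=\int_0^1g\,dz$ becomes uniformly small for large $N$. Remove it by the operation (4.1), with the roles of $x$ and $z$ exchanged. All these substitutions are $C^{2,1}$ diffeomorphisms of $M$.

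Now $F=\int_0^zg\,dz'$ belongs to $C^{1,1}(M)$, and $F=|\nabla F|=0$ on $\partial M$. Near $z=1$ it equals $(1-z)^2$ times a smooth positive function. By scaling $f$, we may assume $|F|^{4/7}<1/4$. Integration by parts, after regularizing the power at $F=0$, gives
$$\int_{\{F\ne0\}}|F|^{-6/7}|\nabla F|^2\le7\int_M|F|^{1/7}|\Delta F|<\infty.\tag{5.1}$$

*Step 2: a model.* Treat $F$ and $\omega\in\mathbb T$ as independent variables. Given $h(F)\in[0,1/4]$ and $a(F)>0$ with $Fa'/a=h$, define $\varphi$, $\Psi$ and $\Theta$ by
$$\omega=\varphi-(\tfrac12-h)\sin2\varphi,\qquad\Psi=\frac{2F}a\sin\varphi,\qquad\Theta=-a\cos\varphi.$$
The Jacobian of $(\Psi,\Theta)$ with respect to $(F,\varphi)$ is $2h\cos^2\varphi+2(1-h)\sin^2\varphi=\omega_\varphi$. Hence $\Psi_F\Theta_\omega-\Psi_\omega\Theta_F=1$ wherever $h>0$.

Choose $h=|F|^{4/7}$ and $a=e^{7h/4}$. Put $R^2=h+\sin^2\varphi\asymp\omega_\varphi$. Implicit differentiation gives
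$$|\varphi_\omega|\le\frac C{R^2},\quad|\varphi_F|\le\frac{Ch}{|F|R},\quad|\varphi_{\omega\omega}|\le\frac C{R^5},\quad|\varphi_{F\omega}|\le\frac C{|F|R^2},\quad|\varphi_{FF}|\le\frac{Ch}{F^2R}.$$
Thus $\Psi$ is $C^1$, $\Theta$ is continuous, and
$$|\Psi_{\omega\omega}|\le\frac{C|F|}{R^5},\quad|\Psi_{F\omega}|\le\frac C{R^2},\quad|\Psi_{FF}|+|\Theta_F|\le\frac{Ch}{|F|R},\quad|\Theta_\omega|\le\frac CR.$$
Since $d\omega\asymp R^2d\varphi$ and $F^2h^{-7/2}=1$, we obtain
$$\int_{\mathbb T}(\Psi_{\omega\omega}^2+\Theta_\omega^2)\,d\omega\le C,\qquad\int_{\mathbb T}(\Psi_{F\omega}^2+\Psi_{FF}^2+\Theta_F^2)\,d\omega\le C|F|^{-6/7}.\tag{5.2}$$

*Step 3: composition.* Put $\psi=\Psi(F(x,z),x+\omega_0)$ and $\theta=\Theta(F(x,z),x+\omega_0)$. By the chain rule, (5.1) and (5.2),
$$\int_{\mathbb T}\big(\|\psi\|_{H^2(M)}^2+\|\theta\|_{H^1(M)}^2\big)\,d\omega_0<\infty.$$
To justify this across $\{F=0\}$, first mollify $\Psi$ and $\Theta$, which preserves (5.2) up to a constant, and then use Fatou's lemma. Fix $\omega_0$ for which both norms are finite.

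Where $F\ne0$, we have $\{\psi,\theta\}=F_z=g$. Almost everywhere on $\{F=0\}$, both sides vanish. Furthermore, $\psi=|\nabla\psi|=0$ at $z=0$.

It remains to treat the center of the disc. Choose $z_*$ so that $F$ is smooth and positive for $z_*\le z<1$, and choose $0<F_0<\min F(\cdot,z_*)$. In the region $z>z_*$, use a different function $h$. Take it smooth and positive, equal to $F^{4/7}$ for $F\ge F_0$, and equal to $1/4$ near $F=0$. Change $a$ accordingly for $F<F_0$. This preserves the equation and leaves $\psi,\theta$ unchanged near $z=z_*$.

Near the center, $\psi$ and $\theta$ now equal $r^{3/2}$ and $r^{1/2}$ times smooth functions of $(r,x)$. They therefore belong to $H_0^2$ and $H^1$ of the disc, respectively. By (2.3) and Hardy's inequality, the same holds in $\Omega$. $\square$

**Theorem 5.2.** *If $f|_\Gamma\equiv0$, then $V(P)\le C/P$.*

*Proof.* Take $\psi,\theta$ from Proposition 5.1. Let $w$ belong to $H_0^1$ in the Dirichlet case and to $H^1$ in the Neumann case, and let it solve
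$$\int\{\psi,w\}\phi+\varepsilon\int\nabla w\cdot\nabla\phi=-\varepsilon\int\nabla\theta\cdot\nabla\phi$$
for all $\phi$ in the same space. Then $\|\nabla w\|\le\|\nabla\theta\|$.

The function $\theta_\varepsilon-\theta-w$ solves the homogeneous equation. It is constant in the Neumann case. In the Dirichlet case it is bounded by $\|\theta\|_{L^\infty}$, by the weak maximum principle. Thus $\|D\theta_\varepsilon\|\le C$, and (2.2) gives the result. $\square$

## 6. The Optimal Cost and the Optimal Flows

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^2$ be simply connected and piecewise smooth as in Section 1. Let $f$ satisfy (1.3), and impose either condition in (1.2). The following hold for large $P$ and small $\gamma$.*

*(a) If $f|_\Gamma\not\equiv0$, then*
$$V(P)\asymp\frac{\log\log P}P,\qquad J^*(\gamma)\asymp\sqrt\gamma\,\log\log(1/\gamma).$$

*(b) If $f|_\Gamma\equiv0$, then $V(P)\asymp1/P$ and $J^*(\gamma)\asymp\sqrt\gamma$.*

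*Proof.* The estimates for $V$ are Lemma 2.1 and Theorems 3.3, 4.5 and 5.2. Put $\Xi=\log\log(1/\gamma)$ in case (a) and $\Xi=1$ in case (b). The choice $P^2=\Xi/\sqrt\gamma$ gives $J^*\le C\sqrt\gamma\,\Xi$.

Conversely, let $\mathbf v\in U_{\rm ad}$ and $P=\|\nabla\mathbf v\|$. If $P\le\gamma^{-1/8}$, Lemma 2.1 gives $J(\mathbf v)\ge c\gamma^{1/4}$. Otherwise,
$$J(\mathbf v)\ge\sqrt\gamma\,P\|DT\|\ge c\sqrt\gamma\,\Xi.\qquad\square$$

In case (a), the optimal flows become more intricate as $\gamma$ decreases.

**Corollary 6.2.** *In case (a), fix a boundary chart $\Phi$ as in the proof of Theorem 3.3. Let $\gamma$ be small, and let $\mathbf v\in U_{\rm ad}$ be smooth in $\Omega$ with $J(\mathbf v)\le2J^*(\gamma)$. Then, on each arc $\Phi(S_r)$ with $1<r<2$, the normal component of $\mathbf v$ changes sign at least*
$$c\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)}$$
*times. This applies in particular to every optimal control of the Dirichlet problem.*

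*Proof.* The preceding proof gives $P\ge\gamma^{-1/8}$ and $P\|DT\|\le C\log\log(1/\gamma)$. Apply the second assertion of Proposition 3.2 as in Theorem 3.3.

By [5], an optimal control satisfies
$$-\gamma\Delta\mathbf v+\nabla p=q\nabla T,\qquad-\kappa\Delta q-\mathbf v\cdot\nabla q=DT,\qquad q|_\Gamma=0.$$
Interior elliptic and Stokes regularity, applied repeatedly to this system and (1.1), show that it is smooth in $\Omega$. $\square$

**Corollary 6.3.** *Let $\Omega$ and $f$ be as in Theorem 6.1. The equation $\nabla\cdot(\theta\mathbf u)=f$ has a distributional solution with $\mathbf u\in U_{\rm ad}$ and $\theta\in L^2(\Omega)$ if and only if $f|_\Gamma\equiv0$. In that case one can take $\theta\in H^1\cap L^\infty$.*

*Proof.* Existence is Proposition 5.1. Conversely, suppose that a solution exists and $f|_\Gamma\not\equiv0$. After flattening and scaling, $\nabla\cdot(\theta\nabla^\perp\psi)\ge1$ in $B_4$, with $\|\psi\|_{H^2}<1$.

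Choose smooth $\psi_i\to\psi$ in $H^2$ with the same zero traces, and smooth $\theta_i\to\theta$ in $L^2$. Let $\mathbf q_i$ be mollifications of $\theta\nabla^\perp\psi$ by nonnegative kernels shifted away from the wall. Then $\nabla\cdot\mathbf q_i\ge1$ in $B_3$, and $\mathbf E_i=\mathbf q_i-\theta_i\nabla^\perp\psi_i\to0$ in $L^{3/2}(B_3)$. Proposition 3.2 forces $\|\theta_i\|\to\infty$, a contradiction. $\square$

## 7. Conclusion

For smooth balanced sources in simply connected, piecewise smooth planar domains, the order of the optimal steady cooling cost depends only on whether the source vanishes on the wall. When it does not, no fixed flow pattern is asymptotically optimal, and the number of streams near the wall must diverge.

We have not identified the leading constants, or how small $\gamma$ must be before the law becomes visible in computations. Sources that are rough or have nonzero mean are not treated. The lower bound relies on a time-independent stream function and on the Jordan curve theorem, so it leaves open whether time-dependent or three-dimensional flows can remove the iterated logarithm for balanced sources.

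## References

[1] P. Blöss Braga, G. Fantuzzi, Optimizing bounds for energy-constrained optimal cooling problems in two dimensions, arXiv:2608.14334.

[2] G. Cupini, B. Dacorogna, O. Kneuss, On the equation $\det\nabla u=f$ with no sign hypothesis, Calc. Var. Partial Differential Equations 36 (2009) 251–283.

[3] B. Dacorogna, J. Moser, On a partial differential equation involving the Jacobian determinant, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990) 1–26.

[4] C. R. Doering, I. Tobasco, On the optimal design of wall-to-wall heat transport, arXiv:1712.08945.

[5] C. He, W. Hu, L. Mu, Optimal control of convection-cooling and numerical implementation, arXiv:2009.01936.

[6] A. Kumar, Three dimensional branching pipe flows for optimal scalar transport between walls, arXiv:2205.03367.

[7] F. Marcotte, C. R. Doering, J.-L. Thiffeault, W. R. Young, Optimal heat transfer and optimal exit times, SIAM J. Appl. Math. 78 (2018) 591–608.

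[8] V. Maz'ya, T. Shaposhnikova, On pointwise interpolation inequalities for derivatives, Math. Bohem. 124 (1999) 131–148.

[9] P. B. Rhines, W. R. Young, How rapidly is a passive scalar mixed within closed streamlines?, J. Fluid Mech. 133 (1983) 133–145.

[10] T. A. Shaw, J.-L. Thiffeault, C. R. Doering, Stirring up trouble: multi-scale mixing measures for steady scalar sources, arXiv:physics/0607270.

[11] B. Song, G. Fantuzzi, I. Tobasco, Bounds on heat transfer by incompressible flows between balanced sources and sinks, arXiv:2208.04421.

[12] J.-L. Thiffeault, C. R. Doering, J. D. Gibbon, A bound on mixing efficiency for the advection-diffusion equation, arXiv:physics/0307140.

[13] I. Tobasco, Optimal cooling of an internally heated disc, arXiv:2110.13291.

[14] T. Wang, Z. Zhou, A divergence-free finite element discretization of a convection-cooling optimal control problem, arXiv:2611.22616.
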